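\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of game-based coalescence\\ over multi-agent systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Ma, Du and Zheng, groups of agents meet in pairs and play the completely mixed equilibrium of a bimatrix game to decide whether to merge. Their main theorem states that, when the profit of merging exceeds the cost of moving, all agents form one group with probability one. We give a one-paragraph proof, based on the fact that a failed game changes nothing. It needs neither the distribution of the coalescence time, nor a uniform bound on the merging probabilities, nor the Borel--Cantelli lemma. Two groups that play from the same state are taken to merge with positive probability, as they do under the original merging criterion. Under the same assumptions we recover the original estimates of the coalescence time, with sharper bounds on its mean, and we repair an incorrect step in their derivation.
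\end{abstract}

\section{Introduction}\label{s1}

How a population comes to agree is a basic question in opinion dynamics \cite{HK} and in the control of mobile agents \cite{JLM}. Coalescence is a strong form of agreement, in which the agents join into one body after finitely many steps. It has been studied for random walks \cite{Cox} and for robots \cite{PS}. When the agents pursue their own interests, every merger becomes the outcome of a game. If they may also dissolve their agreements, it can be hard to decide whether one group ever forms \cite{Heitzig}.

Ma, Du and Zheng \cite{MDZ} introduced a model with permanent mergers, whose main theorem is that $n$ agents coalesce with probability one \cite[Theorem 3]{MDZ}. Theirs is the only earlier proof for this model that we know. It first bounds the merging probability uniformly along the process, and then estimates the distribution of the number of mergers. Next it shows, by comparing consecutive terms, that a series of binomial sums converges. Finally it applies the first Borel--Cantelli lemma. The first step asserts that two groups are never closer than the closest two initial states, which is false in general (Section \ref{s4}).

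None of these steps is needed. A system that never coalesces must eventually stay in one configuration forever. That configuration offers finitely many games, each with a positive chance of a merger, so staying there has probability zero. Our results concern the model of \cite{MDZ}: the profit of merging exceeds the cost of moving, and the players use the completely mixed equilibrium. Players with equal states merge with a fixed positive probability, which includes the criterion of \cite{MDZ} (Remark \ref{rem:zero}). In this setting the paper contributes the following.
\begin{itemize}
\item Coalescence with probability one is proved directly from the rules of the game, for every rule that selects the pairs (Theorem \ref{thm:main}).
\item The estimates of \cite[Theorem 2]{MDZ} are recovered. If the merging probabilities lie in $[p_{low},p_{up}]$, each bound on the expected coalescence time improves by the factor $(p_{up}/p_{low})^{n-1}$ (Theorem \ref{thm:time}).
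\item The existence of $p_{low}>0$, now needed only for these estimates, receives a correct proof (Lemma \ref{lem:finite}).
\end{itemize}

The probabilistic ideas are classical, and what we add is their use in this model. The geometric bound in Theorem \ref{thm:main} is familiar from finite absorbing Markov chains \cite[Section 11.2]{GS} and from Wegener's fitness level method (see \cite{DK}). Those arguments use a bound that is uniform over a state space or a level, whereas we examine one configuration at a time. The summation in Theorem \ref{thm:time} is the one behind Wald's identity and the additive drift theorem of He and Yao \cite{HY}; see the proof by Lengler and Steger presented in \cite[Theorem 1]{Lengler}. No result of these works, or of \cite{MDZ}, is assumed in our proofs.

Section \ref{s2} recalls mixed equilibria. Section \ref{s3} describes the model and gives the proofs. Section \ref{s4} works out an example, and Section \ref{s5} concludes.

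We write $\mathbb P$, $\mathbb E$ and $\mathbb D$ for probability, expectation and variance, $\|\cdot\|$ for the norm of $\mathbb R^m$, and $\mathbb R_{\geq0}$ for $[0,\infty)$. Statement numbers in \cite{MDZ} refer to its arXiv version.

\section{Preliminaries}\label{s2}

In a bimatrix game, two players simultaneously pick strategies from finite sets, and each receives a payoff determined by the two picks. A mixed strategy is a probability distribution on a player's set, and the players draw from their distributions independently. A pair of mixed strategies is a Nash equilibrium if each maximizes its owner's expected payoff against the other. The equilibrium is \emph{completely mixed} if both players give positive probability to all their strategies.

A player's expected payoff is linear in its own distribution. Hence a mixture that uses every strategy is optimal exactly when all strategies earn the same expected payoff.

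\section{Coalescence of multiple agents}\label{s3}

We follow the model of \cite{MDZ}. There are $n\geq2$ agents with states $x_i(k)\in\mathbb R^m$ at times $k=0,1,\dots$, and at each time they are partitioned into groups.

Assumption 1: The agents act rationally and have complete information.

Assumption 2: The initial groups are singletons, with given, pairwise distinct states.

Assumption 3: The members of a group have a common state, pool their information and act as one player.

A \emph{configuration} is a partition into groups together with the states of the groups.

\begin{definition}
The coalescence time $K^*$ is the first time at which only one group remains, with $K^*=\infty$ if there is no such time. The system reaches coalescence if $K^*<\infty$.
\end{definition}

\subsection{The game between two groups}

Let $f,g:\mathbb R_{\geq0}\to\mathbb R_{\geq0}$ describe the cost of moving and the profit of merging. As in \cite{MDZ}, they are continuous and strictly increasing, $f(0)=g(0)=0$, and $f(\xi)<g(\xi)$ for $\xi>0$. The proofs use only $f(0)=0$ and
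\begin{equation}\label{eq:fg}
0<f(\xi)<g(\xi)\qquad(\xi>0).
\end{equation}

The game $\mathbb G$ is played by two groups with states $y_1,y_2$ at distance $\xi=\|y_1-y_2\|$. Each either cooperates ($C$) or defects ($D$). Table \ref{tab} gives the consequences.

\begin{table}[!hbt]
\centering
\caption{The game $\mathbb G$ of \cite{MDZ} at distance $\xi>0$.}\label{tab}
\begin{tabular}{c|c|c|c}
\hline
Strategies & Outcome & First payoff & Second payoff\\
\hline
$(C,C)$ & merger at $(y_1+y_2)/2$ & $g(\xi)-f(\xi/2)$ & $g(\xi)-f(\xi/2)$\\
$(C,D)$ & merger at $y_2$ & $g(\xi)-f(\xi)$ & $g(\xi)$\\
$(D,C)$ & merger at $y_1$ & $g(\xi)$ & $g(\xi)-f(\xi)$\\
$(D,D)$ & failure, nothing changes & $0$ & $0$\\
\hline
\end{tabular}
\end{table}

The following computation is from \cite[Theorem 1 and Corollary 1]{MDZ}. We include it for completeness.

\begin{lemma}\label{lem:game}
For $\xi>0$, game $\mathbb G$ has exactly one completely mixed equilibrium. In it, each player defects with probability
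\[
d(\xi)=\frac{f(\xi/2)}{g(\xi)-f(\xi)+f(\xi/2)},
\]
and the groups merge with probability $p(\xi)=1-d(\xi)^2>0$.
\end{lemma}
{\it Proof.} If the opponent defects with probability $d$, the expected payoff of $C$ minus that of $D$ is $d\,(g(\xi)-f(\xi))-(1-d)f(\xi/2)$. This vanishes exactly at $d=d(\xi)$, which lies in $(0,1)$ by (\ref{eq:fg}). Only $(D,D)$ prevents a merger. $\blacksquare$

At each time $k\geq1$, as long as two or more groups remain, a pair of groups is selected. The selection rule is arbitrary: it may be random and may depend on the past. Let $\xi_k$ be the distance of the pair. If $\xi_k>0$, the pair plays the equilibrium of Lemma \ref{lem:game} with fresh randomness. If $\xi_k=0$, it merges at its common state with a fixed probability $p(0)\in(0,1]$, and otherwise nothing changes. Thus, given the past and the selected pair, a merger occurs with probability $p(\xi_k)>0$. This is what we mean by saying that the groups \emph{interact through $\mathbb G$}.

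\begin{remark}\label{rem:zero}
Distance zero can occur, since among the states $-1,0,1$ the outer two may merge at $0$. The formula for $d(\xi)$ is then undefined, and \cite{MDZ} does not treat this case separately. The criterion in the proof of \cite[Corollary 1]{MDZ} is that two players merge exactly when their states agree after the game, which gives $p(0)=1$. We allow every positive value, so that other conventions are covered as well. With $p(0)=0$, the same three states would be a counterexample to coalescence.
\end{remark}

\subsection{Coalescence for general payoffs}

We can now prove the main theorem of \cite{MDZ}.

\begin{theorem}\label{thm:main}
Under Assumptions 1--3, groups that interact through $\mathbb G$ reach coalescence with probability one.
\end{theorem}
{\it Proof.} Fix a finite history $h$, that is, a list of the pairs and outcomes of the first $k\geq0$ games. Suppose that $h$ has positive probability and leaves at least two groups. Let $q<1$ be the largest value of $1-p(\xi)$ over the finitely many pairs of these groups. A failed game changes nothing, so until the next merger every game is played by one of these pairs. Therefore
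\[
\mathbb P(\text{the next $l$ games all fail}\mid h)\leq q^{\,l}\longrightarrow0\qquad(l\to\infty),
\]
and the event ``$h$ occurs and no merger follows'' has probability zero. There are countably many such $h$. Since at most $n-1$ mergers ever occur, these null events cover $\{K^*=\infty\}$ up to a null set. $\blacksquare$

We turn to the time that coalescence takes. Only here is a uniform bound on the merging probabilities needed.

\begin{lemma}\label{lem:finite}
For given initial states, there are constants $0<p_{low}\leq p_{up}\leq1$ such that
\begin{equation}\label{eq:p}
p_{low}\leq p(\xi_k)\leq p_{up}\quad\text{whenever a game is played at time $k$}.
\end{equation}
One can take $p_{up}<1$ if $p(0)<1$ or if no game at distance zero can occur.
\end{lemma}
{\it Proof.} The configuration changes at most $n-1$ times, each time in one of at most $3\binom n2$ ways. So only finitely many distances can occur in a game. Take the least and the greatest value of $p$ on them. The last claim holds because $p(\xi)<1$ for $\xi>0$. $\blacksquare$

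\begin{theorem}\label{thm:time}
Under the hypotheses of Theorem \ref{thm:main}, let $0<p_{low}\leq p_{up}\leq1$ be any constants satisfying (\ref{eq:p}). Then
\begin{equation}\label{eq:mean}
\frac{n-1}{p_{up}}\leq\mathbb E(K^*)\leq\frac{n-1}{p_{low}},
\end{equation}
and for every integer $T\geq n-1$,
\begin{equation}\label{eq:law}
\binom{T-1}{n-2}p_{low}^{n-1}(1-p_{up})^{T-n+1}\leq\mathbb P(K^*=T)\leq\binom{T-1}{n-2}p_{up}^{n-1}(1-p_{low})^{T-n+1},
\end{equation}
where $0^0=1$.
\end{theorem}
{\it Proof.} Let $\Delta_k=1$ if a merger occurs at time $k$, and $\Delta_k=0$ otherwise. A game is played at time $k$ exactly when $K^*\geq k$, and this event is determined before time $k$. By (\ref{eq:p}),
\[
p_{low}\,\mathbb P(K^*\geq k)\leq\mathbb E(\Delta_k)\leq p_{up}\,\mathbb P(K^*\geq k).
\]
Theorem \ref{thm:main} gives $\sum_{k\geq1}\Delta_k=n-1$ almost surely. Summing over $k\geq1$ therefore yields $p_{low}\mathbb E(K^*)\leq n-1\leq p_{up}\mathbb E(K^*)$, which is (\ref{eq:mean}).

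For (\ref{eq:law}) we count as in \cite{MDZ}. We have $K^*=T$ exactly when $(\Delta_1,\dots,\Delta_T)$ is one of the $\binom{T-1}{n-2}$ binary words that contain $n-1$ ones and end in a one. Along such a word, a game is played at every step. Hence each successive one multiplies the probability of the prefix by a factor in $[p_{low},p_{up}]$, and each zero by a factor in $[1-p_{up},1-p_{low}]$. Summing over the words gives (\ref{eq:law}). $\blacksquare$

\begin{remark}
The distribution estimate in \cite[Theorem 2]{MDZ} is (\ref{eq:law}). With $\rho=p_{up}/p_{low}\geq1$, the bounds on the mean given there read
\[
\rho^{-(n-1)}\,\frac{n-1}{p_{up}}\leq\mathbb E(K^*)\leq\rho^{\,n-1}\,\frac{n-1}{p_{low}},
\]
so they follow from (\ref{eq:mean}).
\end{remark}

\subsection{Coalescence for power payoffs}

When $p$ is constant, the bounds of Theorem \ref{thm:time} are equalities. This gives the formulas of \cite[Theorem 4 and Corollary 2]{MDZ}, with the condition at distance zero made explicit.

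\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, let $g(\xi)=\theta\xi^\lambda$ and $f=cg$, where $\theta,\lambda>0$ and $0<c<1$. Put
\[
\hat p=1-\left(\frac{c}{2^\lambda(1-c)+c}\right)^2,
\]
and suppose that $p(0)=\hat p$ or that no game at distance zero can occur. Then
\[
\mathbb P(K^*=T)=\binom{T-1}{n-2}\hat p^{\,n-1}(1-\hat p)^{T-n+1}\qquad(T\geq n-1).
\]
Moreover, $\mathbb E(K^*)=(n-1)/\hat p$, which is strictly increasing in $c$, and $\mathbb D(K^*)=(n-1)(1-\hat p)/\hat p^{\,2}$.
\end{corollary}
{\it Proof.} Lemma \ref{lem:game} gives $p(\xi)=\hat p$ for all $\xi>0$, so Theorem \ref{thm:time} applies with $p_{low}=p_{up}=\hat p$. The resulting law is that of a sum of $n-1$ independent geometric variables, each of variance $(1-\hat p)/\hat p^{\,2}$. Finally, $\hat p=1-\bigl(2^\lambda(1/c-1)+1\bigr)^{-2}$ is strictly decreasing in $c$. $\blacksquare$

\section{An example}\label{s4}

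The proof of \cite[Lemma 2]{MDZ} obtains $p_{low}$ by minimizing $p$ between the smallest and the largest initial distance. The following example shows why we replaced that argument.

Let $f(\xi)=2\xi$ and $g(\xi)=2\xi+\xi^2$, so that $d(\xi)=1/(1+\xi)$ and $p(\xi)=1-(1+\xi)^{-2}\leq2\xi$ for $\xi>0$. Place three agents at $-1,\varepsilon,1$ on the real line, with $0<\varepsilon<1/2$. All initial distances lie in $[1/2,2]$, where $p\geq5/9$.

Select the outer two agents first. With probability $(2/3)^2=4/9$ both cooperate and merge at $0$. The two remaining groups are then at distance $\varepsilon$, and the mean waiting time for their merger is $1/p(\varepsilon)$. Hence
\[
\mathbb E(K^*)\geq\frac49\cdot\frac1{p(\varepsilon)}\geq\frac{2}{9\varepsilon}.
\]
Thus groups can come much closer than any two initial states. The expected coalescence time is finite for each $\varepsilon$, but it is unbounded as $\varepsilon\to0$, although the initial distances stay in $[1/2,2]$.

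\section{Conclusion}\label{s5}

In the model of Ma, Du and Zheng, coalescence with probability one follows from three facts: every game can produce a merger, a failed game changes nothing, and at most $n-1$ mergers are possible. The dependence between successive games needs no analysis. Counting mergers then places the expected coalescence time between $(n-1)/p_{up}$ and $(n-1)/p_{low}$. For general payoffs, it would be interesting to know which selection rule makes this time smallest.

\end{document}
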